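\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\demo}[1]{\medskip\noindent{\em #1}}
\newcommand{\boxenddemo}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal rigid alignment of the Gaussian RBF feature map, and kernel PCA at finite bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine exactly how far the scaled Gaussian RBF feature map of a data set can be from a rigid motion. Let $t=\rho/\sigma$ be the ratio of data eccentricity to standardized bandwidth. Earlier work shows that pairwise distances are preserved to order $t^2$. We construct a single rigid motion that matches every feature vector to within $t/\sqrt8$ times the data diameter, and every difference vector to within $\sqrt{3/2}\,t$ times its length. The part of the latter error that is parallel to the image of the motion is at most $3t^2/4$, which recovers the known rate for distances. We find the worst-case errors in closed form: for positions at every bandwidth, and for differences when $t\le\sqrt2$. The formula for positions extends to all scale mixtures of Gaussian kernels. For a fixed data set, the position error is of second order in $t$ only if the distinct examples are affinely independent. For kernel PCA, we show that every scaled Gaussian eigenvalue is at least $e^{-3t^2/4}$ times its linear counterpart, with $3/4$ optimal, and we bound the error in eigenprojections of any rank and multiplicity. Examples show that eccentricity alone cannot control even the top principal component.
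\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

A positive semi-definite kernel $k$ on $\R^d$ can be written as $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where the feature map $\Phi$ takes values in a reproducing kernel Hilbert space (RKHS)~\cite{Aronszajn}. Kernel methods such as kernel principal component analysis (PCA)~\cite{KPCA} apply a linear technique to the feature vectors. What they gain over that technique therefore depends on how much the configuration $\Phi(X)$ differs from a scaled copy of the data set $X$.

For the Gaussian radial basis function (RBF) kernel, the difference fades as the bandwidth $\sigma$ grows. Alvarez~\cite{Alvarez2026} proved that suitably scaled feature distances asymptotically match Euclidean distances to within $\eta(\rho/\sigma)^2$ times the diameter of $X$. Here the eccentricity $\rho$ and the factor $\eta$ are the ratios of the diameter to the median and to the smallest nonzero pairwise distance, respectively. He also proved that Gaussian kernel PCA converges to linear PCA when the centered linear Gram matrix has simple spectrum. He asked about lowering $\eta$, about repeated eigenvalues, and about eigenprojections beyond the leading ones.

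\subsubsection*{Contribution of the present paper}
Our main result, Theorem~\ref{thm:main}, strengthens the comparison of lengths in~\cite{Alvarez2026} to a comparison of the feature vectors themselves, and of their differences, with one rigid copy of the data. The bounds are non-asymptotic and depend only on $\rho/\sigma$. They equal the worst case over data sets, at all bandwidths for positions and for $\sigma\ge\rho/\sqrt2$ for differences. They imply the distance estimate of~\cite{Alvarez2026} with an absolute constant in place of $\eta$, and an angle estimate that is uniform over data sets (Corollary~\ref{cor:angles}).

Theorem~\ref{thm:radial} gives the exact worst-case position error for every scale mixture of Gaussians. Theorem~\ref{thm:fixed} finds the order of that error for each individual data set.

Theorem~\ref{thm:pca} addresses the two spectral questions of~\cite{Alvarez2026}. It bounds all kernel PCA eigenvalues and eigenprojections at every bandwidth, with no assumption on multiplicities. Section~\ref{sec:examples} shows that the constants in both eigenvalue bounds are optimal.

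\subsubsection*{Related work}
Eccentricity was introduced in~\cite{AlvarezCKA}. Pairwise Gaussian kernel distances were compared with Euclidean ones by Phillips, Wang and Zheng~\cite[Lemma 5.3]{PWZ} and by Chen and Phillips~\cite[Sec.~2]{ChenPhillips}. Their inequality already removes $\eta$, as we explain in section~\ref{sec:gauss}. We therefore do not claim that step as new.

Distance estimates can be converted into alignment estimates by general results on near-isometries~\cite{ATV} or on the Procrustes problem~\cite{AJP}. The loss of a square root in that conversion is familiar from those works. Their constants depend on the dimension or on the conditioning of the configuration, while ours depend on neither.

For a fixed data set, Barthelm\'e and Usevich~\cite{BU,UB} describe the limiting eigenvalues and eigenvectors of kernel matrices as $\sigma\to\infty$, including degenerate cases. Our spectral bounds hold at finite $\sigma$, uniformly in the data. El Karoui~\cite{ElKaroui} showed that for high-dimensional random data the nonlinear part of a kernel matrix acts like a multiple of the identity, apart from low-rank terms involving the norms of the examples. That picture motivates the construction in section~\ref{sec:onehot} and the example in section~\ref{sec:shells}. Our eigenprojection argument combines the residual method of Davis and Kahan~\cite{DK} with the multiplicative perturbation viewpoint of Eisenstat and Ipsen~\cite{EI}.

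To our knowledge, the exact alignment errors and the multiplicative eigenvalue bound obtained here have not appeared before.

\section{Background}

A data set $X$ is a finite list $x_1,\dots,x_N\in\R^d$, with repetitions allowed, whose median pairwise distance $d_X$ is positive. We also write $X$ for the matrix with rows $x_i$. As in~\cite{Alvarez2026}, put $\rho=\diam(X)/d_X$ and $\sigma_X=d_X\sigma$. Throughout,
\begin{equation}
t=\frac{\rho}{\sigma}=\frac{\diam(X)}{\sigma_X},\qquad r=\frac{t^2}{2}.
\end{equation}
All of our statements are invariant under rescaling of $X$, so in proofs we may take $\sigma_X=1$. Then $\diam(X)=t$. By Jung's theorem~\cite{Jung}, a set of diameter $t$ in $\R^d$ lies in a closed ball of radius $t/\sqrt2=\sqrt r$.

\subsection{Kernel PCA}
\label{sec:kpca}

The Gaussian Gram matrix is $K=(e^{-|x_i-x_j|^2/2\sigma_X^2})_{i,j}$. With $H=I-\frac1N\one\one^T$, the scaled Gaussian and linear centered Gram matrices are
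\begin{equation}
G=\sigma_X^2HKH,\qquad L=HXX^TH .
\end{equation}
Their eigenvalues are $\mu_1\ge\dots\ge\mu_N$ and $\lambda_1\ge\dots\ge\lambda_N$, respectively. Fix corresponding orthonormal eigenvectors $v_k$ of $G$ and $u_k$ of $L$. The $k$-th scaled Gaussian and linear principal components of the examples are the entries of $\sqrt{\mu_k}\,v_k$ and $\sqrt{\lambda_k}\,u_k$~\cite{KPCA}. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product.

\subsection{The Gaussian kernel and metric dissonance}
\label{sec:gauss}

We use the Taylor feature map (see~\cite{CKS})
\begin{equation}
\Phi(x)=e^{-|x|^2/2}\Big(1,\ x,\ \frac{x^{\otimes2}}{\sqrt{2!}},\ \frac{x^{\otimes3}}{\sqrt{3!}},\ \dots\Big).
\label{eq:feature}
\end{equation}
It is a smooth map into $\mathcal F=\bigoplus_{j\ge0}(\R^d)^{\otimes j}$, and $\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}$. We write $e_0=(1,0,0,\dots)$ and identify $\R^d$ with the summand $j=1$. The scaled Gaussian feature map of $X$ is
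\begin{equation}
\Psi(x)=\sigma_X\,\Phi(x/\sigma_X).
\end{equation}
The choice of feature space does not affect our results. Indeed, a finite-dimensional subspace containing the feature vectors of $X$ embeds isometrically in any infinite-dimensional feature space of the same kernel, such as the RKHS, in a way that matches those vectors.

The {\em relative metric dissonance}~\cite{Alvarez2026} is the maximum over $x,y\in X$ of $\big|\|\Psi(x)-\Psi(y)\|-|x-y|\big|/\diam(X)$.

\begin{theorem}
(Theorem 2 in~\cite{Alvarez2026}.) For a fixed data set and sufficiently large $\sigma$, the relative metric dissonance is at most $\eta t^2$.
\label{thm:source}
\end{theorem}

For $x\ne y$ and $s=|x-y|/\sigma_X$, direct computation gives
\begin{equation}
\frac{\|\Psi(x)-\Psi(y)\|^2}{|x-y|^2}=\int_0^1e^{-\theta s^2/2}\,d\theta\in\Big[1-\frac{s^2}{4},\,1\Big].
\label{eq:pairwise}
\end{equation}
This is the inequality of~\cite{PWZ,ChenPhillips}. The integral decreases with $s$, so the dissonance is attained at a farthest pair. It equals
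\begin{equation}
1-\frac1t\sqrt{2(1-e^{-t^2/2})}=\frac{t^2}{8}+O(t^4),
\label{eq:dissonance}
\end{equation}
which is at most $t^2/8$ by Jensen's inequality. This settles the matter for individual distances, but it does not locate the configuration $\Psi(X)$ as a whole.

\section{Results}

Sections~\ref{sec:ball} and~\ref{sec:onehot} prepare an upper and a lower bound on the alignment error. The two bounds meet in section~\ref{sec:main}. Section~\ref{sec:pca} treats kernel PCA.

\subsection{Alignment on a ball}
\label{sec:ball}

Let $S$ be a positive random variable and $f(q)=\Ex\,e^{-Sq}$. By Schoenberg's theorem~\cite{Schoenberg}, the kernels $f(|x-y|^2/2)$ are precisely the continuous radial kernels that are positive semi-definite in every dimension, equal $1$ on the diagonal, and vanish at infinity. They include the Laplace and Mat\'ern kernels, and $S\equiv1$ gives the Gaussian. Their Gram matrices at distinct points are nonsingular, so their RKHS are infinite-dimensional. A feature map is $\Phi^f(x)=\Phi(\sqrt S\,x)$, viewed as a square-integrable $\mathcal F$-valued random vector.

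\begin{lemma}
Let $r>0$ and $\gamma_r=\sqrt{-f'(r)}$. Put
$$m=e^{-Sr/2}e_0,\qquad Ux=\gamma_r^{-1}\sqrt S\,e^{-Sr/2}\,x .$$
Then $U$ is a linear isometry. For all $\gamma\ge0$ and $|x|^2\le r$,
\begin{multline}
\|\Phi^f(x)-m-\gamma Ux\|^2\\
\le 1-f(r)+rf'(r)+r(\gamma-\gamma_r)^2 .
\label{eq:ball}
\end{multline}
\label{lem:ball}
\end{lemma}

\demo{Proof:}
Since $\Ex\,Se^{-Sr}=\gamma_r^2$, the map $U$ is an isometry. Its range is orthogonal to $m$, and $\|m\|^2=f(r)$. Let $q=|x|^2$ and $p=(q+r)/2\in(0,r]$. By Eq.~\ref{eq:feature},
$$\langle\Phi^f(x),m\rangle=f(p),\qquad\langle\Phi^f(x),Ux\rangle=-\frac{qf'(p)}{\gamma_r}.$$
The left-hand side of Eq.~\ref{eq:ball} is therefore
$$1+f(r)+\gamma^2q-2f(p)+2\gamma q f'(p)/\gamma_r .$$
Convexity of $f$ gives $f(p)\ge f(r)+\gamma_r^2(r-q)/2$ and $f'(p)\le-\gamma_r^2$. Substituting, we obtain the upper bound $1-f(r)-r\gamma_r^2+q(\gamma-\gamma_r)^2$. Finally, $q\le r$.
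\boxenddemo

\subsection{Feature vectors of one-hot data}
\label{sec:onehot}

Our extremal examples come from the one-hot encoding of $n$ categorical attributes with $n$ values each. For $n\ge3$, let $\bar e_i=e_i-\frac1n\one$ be the centered standard basis vectors of $\R^n$, and define
$$X_n=\Big\{\sqrt{r/n}\,(\bar e_{i_1},\dots,\bar e_{i_n}) : 1\le i_1,\dots,i_n\le n\Big\}.$$
This subset of $\R^{n^2}$ has $n^n$ points and mean zero. If the index lists of $x$ and $y$ agree in $j$ places, then
\begin{equation}
x\cdot y=r(j-1)/n .
\label{eq:onehot}
\end{equation}
Hence every point has squared norm $r_n=r(1-1/n)$, and the diameter is $\sqrt{2r}=t$.

For maps from $X_n$ to a Hilbert space, set $\langle F,F'\rangle_n=n^{-n}\sum_{x\in X_n}\langle F(x),F'(x)\rangle$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constant maps and onto the restrictions of linear maps. These two subspaces are orthogonal, because $X_n$ has mean zero.

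\begin{lemma}
Write $\Phi_a(x)=\Phi(ax)$. For $a,b>0$ and $j\in\{0,1\}$,
$$\lim_{n\to\infty}\langle\Pi_j\Phi_a,\Pi_j\Phi_b\rangle_n=(abr)^j\,e^{-(a^2+b^2)r/2}.$$
\label{lem:onehot}
\end{lemma}

\demo{Proof:}
The projection $\Pi_j$ acts on each coordinate of a map by the matrix $P_j$ of the corresponding projection on scalar functions. The inner product in question is thus $n^{-n}\tr(P_jC)$, where $C_{x,y}=\langle\Phi(ax),\Phi(by)\rangle$. By Eq.~\ref{eq:onehot},
$$C=c_n\,(\one\one^T+\zeta I)^{\otimes n},$$
where $\zeta=e^{abr/n}-1$ and $c_n=e^{-(a^2+b^2)r_n/2-abr/n}$. Each tensor factor has eigenvalue $n+\zeta$ on constants and $\zeta$ on vectors of sum zero.

Linear functions on $X_n$ are the sums of mean-zero functions of a single index. They form a space of dimension $n(n-1)$, on which $C$ acts as $c_n\zeta(n+\zeta)^{n-1}$. On constants, $C$ acts as $c_n(n+\zeta)^n$. For $j=0$ and $j=1$, respectively, the inner product equals
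$$c_n(1+\zeta/n)^n,\qquad c_n(n-1)\zeta\,(1+\zeta/n)^{n-1}.$$
The limits follow from $\zeta\to0$ and $n\zeta\to abr$.
\boxenddemo

\subsection{Optimal rigid alignment of the Gaussian RKHS}
\label{sec:main}

\begin{definition}
a) A {\em similarity of ratio $\gamma$} from $\R^d$ to a Hilbert space is a map $T(x)=m+\gamma Ux$, where $U$ is a linear isometry. It is a {\em rigid motion} if $\gamma=1$.\\
b) The {\em residual} of $\Psi$ on $X$ with respect to a class of maps is the infimum, over $T$ in the class, of
$$\max_{x\in X}\|\Psi(x)-T(x)\|\,/\diam(X).$$
\end{definition}

Recall that $r=t^2/2$, and define $\alpha(t),\beta(t)\ge0$ by
\begin{align}
t^2\alpha(t)^2&=1-e^{-r}+r-2re^{-r/2},\label{eq:alpha}\\
\beta(t)^2&=2-2(1-r)e^{-r/2}.
\end{align}

\begin{theorem}
For every data set $X$ and every $\sigma>0$, there is a rigid motion $T(x)=m+Ux$ whose error $E=\Psi-T$ has the following properties for all $x,y\in X$.

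\noindent a) Positions satisfy
\begin{equation}
\|E(x)\|\le\alpha(t)\diam(X)\le\frac{t}{\sqrt8}\diam(X).
\label{eq:position}
\end{equation}
b) If $t\le\sqrt2$, differences satisfy
\begin{align}
\|E(x)-E(y)\|&\le\beta(t)\,|x-y|,\label{eq:chord}\\
|U^*(E(x)-E(y))|&\le\tfrac12\beta(t)^2\,|x-y|.\label{eq:tangent}
\end{align}
Here $\beta(t)\le\sqrt{3/2}\,t$, and both inequalities hold for all $t>0$ with $\sqrt{3/2}\,t$ in place of $\beta(t)$.

\noindent c) These bounds are exact. Fix any $\rho\ge1$ and $\sigma>0$. If $\alpha(t)$ is replaced by a smaller number, then for some data set of eccentricity $\rho$ no rigid motion satisfies Eq.~\ref{eq:position}. When $t\le\sqrt2$, the same is true of the constant in Eq.~\ref{eq:chord}, and of the constant in Eq.~\ref{eq:tangent}.
\label{thm:main}
\end{theorem}

\paragraph*{Notes}
\begin{enumerate}
\item As $t\to0$, $\alpha(t)\sim t/\sqrt8$ and $\beta(t)\sim\sqrt{3/2}\,t$, so the simplified constants are also optimal. The extremal data sets have growing size and dimension.
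\item Eq.~\ref{eq:tangent} measures the error parallel to the image of $T$, which is of second order. The first-order error is perpendicular to that image, and so it affects distances only at second order.
\item The proof gives a) and b) on a ball containing $X$. The same $T$ thus serves for new examples in that ball.
\end{enumerate}

\demo{Proof of Theorem~\ref{thm:main}:}
Take $\sigma_X=1$, so that $\Psi=\Phi$. The kernel is translation invariant, so by Jung's theorem we may assume that $X$ lies in the ball $|x|^2\le r$. Let $m=e^{-r/2}e_0$, and let $U$ be the inclusion of $\R^d$ in $\mathcal F$.

a) Apply Lemma~\ref{lem:ball} with $S\equiv1$ and $\gamma=1$. It gives
$$\|E(x)\|^2\le1-e^{-r}-re^{-r}+r(1-e^{-r/2})^2=t^2\alpha(t)^2 .$$
The right-hand side of Eq.~\ref{eq:alpha} vanishes at $r=0$. Its derivative in $r$ is $(1-e^{-r/2})^2+re^{-r/2}$, which is at most $r$ because $1-e^{-r/2}\le r$. Hence $t^2\alpha(t)^2\le r^2/2=t^4/8$.

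b) Let $q=|x|^2\le r$. Since $U^*E(x)=(e^{-q/2}-1)x$, the derivative of $U^*E$ at $x$ is $-A_x$, where
$$A_x=(1-e^{-q/2})I+e^{-q/2}xx^T .$$
This matrix is positive semi-definite, with norm $h(q)=1-(1-q)e^{-q/2}$. By Eq.~\ref{eq:pairwise}, the derivative $D\Phi(x)$ is an isometry. Also $U^*D\Phi(x)=I-A_x$. For $v\in\R^d$ we get
$$\|DE(x)v\|^2=2|v|^2-2v^T(I-A_x)v\le2h(q)|v|^2 .$$
Now $h(0)=0$ and $h'(q)=\frac12(3-q)e^{-q/2}$. Thus $h(q)\le3q/2\le3t^2/4$ for every $t$, and $h(q)\le h(r)=\beta(t)^2/2$ if $r\le1$. Integrating both derivative bounds along the segment from $x$ to $y$, which lies in the ball, proves b).

c) Fix $0<b<1$. Take three points of $X_n$ at mutual distance $t$, and divide them by $\rho$. Let $X$ consist of $X_n$, of $bX_n$, and of $\ell$ copies of each of these three contracted points. The added points lie in the convex hull of $X_n$, so $\diam(X)=t$. As $\ell\to\infty$, the fraction of pairs at distance $t/\rho$ tends to $2/3$. For large $\ell$, therefore, $d_X=t/\rho$, the eccentricity is $\rho$, and $\sigma_X=1$.

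Let $T(x)=m+Ux$ now be any rigid motion. Then $\Pi_0T=m$, $\Pi_1T=U$, and $\|U\|_n^2=r_n$. Decomposing $\Phi-T$ orthogonally and discarding its constant part gives
\begin{multline}
\max_{x\in X}\|E(x)\|^2\ge1-\|\Pi_0\Phi\|_n^2-\|\Pi_1\Phi\|_n^2\\
+\big(\|\Pi_1\Phi\|_n-\sqrt{r_n}\big)^2 .
\label{eq:lower}
\end{multline}
The right-hand side does not depend on $T$. By Lemma~\ref{lem:onehot}, it tends to $t^2\alpha(t)^2$ as $n\to\infty$. So $\alpha(t)$ cannot be lowered.

For differences, use the pairs $(x,bx)$ with $x\in X_n$. Put $F=(\Phi_1-\Phi_b)/(1-b)$, so that
$$\frac{E(x)-E(bx)}{|x-bx|}=\frac{F(x)-Ux}{\sqrt{r_n}} .$$
Let $\tau=\|\Pi_1F\|_n/\sqrt{r_n}$. Then $\langle F,U\rangle_n=\langle\Pi_1F,U\rangle_n\le\tau r_n$. Averaging over $x$ shows that a valid constant $C_1$ in Eq.~\ref{eq:chord} must satisfy
$$C_1^2\ge\frac{\|F-U\|_n^2}{r_n}\ge\frac{\|F\|_n^2}{r_n}+1-2\tau .$$
Similarly, take the inner product of $x-U^*F(x)$ with $x/r_n$ and average. A valid constant $C_2$ in Eq.~\ref{eq:tangent} must satisfy
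$$C_2\ge1-\langle F,U\rangle_n/r_n\ge1-\tau .$$
Neither final bound depends on $T$. By Lemma~\ref{lem:onehot},
$$\lim_{n\to\infty}\tau=\frac{|e^{-r/2}-be^{-b^2r/2}|}{1-b},$$
which tends to $|1-r|e^{-r/2}$ as $b\to1$. By Eq.~\ref{eq:pairwise}, $\|F\|_n^2/r_n\to1$ as $b\to1$, uniformly in $n$. For $r\le1$, the lower bounds on $C_1^2$ and $C_2$ therefore approach $\beta(t)^2$ and $\beta(t)^2/2$.
\boxenddemo

\subsubsection*{Preservation of distances and angles}

\begin{corollary}
For every data set and bandwidth, $\Psi$ changes each distance $|x-y|$ by at most $\frac32t^2|x-y|$. If $t<\sqrt{2/3}$, it changes the angle formed by any three distinct examples by at most $2\arcsin(\sqrt{3/2}\,t)$.
\label{cor:angles}
\end{corollary}

\demo{Proof:}
Put $z=x-y$ and $\Delta=E(x)-E(y)$, so that $\Psi(x)-\Psi(y)=Uz+\Delta$. By Theorem~\ref{thm:main}b),
$$\|Uz+\Delta\|\ge|z+U^*\Delta|\ge(1-\tfrac34t^2)|z|,$$
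$$\|Uz+\Delta\|^2=|z|^2+2z\cdot U^*\Delta+\|\Delta\|^2\le(1+3t^2)|z|^2 .$$
This proves the first claim. The angle between $Uz+\Delta$ and $Uz$ is at most $\arcsin(\|\Delta\|/|z|)$. Apply this to both sides of the given angle, and use the triangle inequality for angles.
\boxenddemo

For distances alone, Eq.~\ref{eq:dissonance} has the better constant. The first claim is included to show that Theorem~\ref{thm:main} contains an $\eta$-free form of Theorem~\ref{thm:source}.

\subsubsection*{Other radial kernels}

\begin{theorem}
Let $f$ and $\gamma_r$ be as in Lemma~\ref{lem:ball}, and let $\Psi^f(x)=\sigma_X\Phi^f(x/\sigma_X)$. Fix $\rho\ge1$, $\sigma>0$ and $\gamma\ge0$. Over data sets of eccentricity $\rho$, the supremum of the residual of $\Psi^f$ with respect to similarities of ratio $\gamma$ is
$$\frac1t\sqrt{1-f(r)+rf'(r)+r(\gamma-\gamma_r)^2}.$$
With respect to all affine maps, it is $\frac1t\sqrt{1-f(r)+rf'(r)}$. In the worst case, therefore, affine maps do no better than similarities of ratio $\gamma_r$.
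\label{thm:radial}
\end{theorem}

\demo{Proof:}
The upper bounds follow from Jung's theorem and Lemma~\ref{lem:ball}. For the lower bounds, use the data sets from the proof of Theorem~\ref{thm:main}c). We have $\|\Pi_j\Phi^f\|_n^2=\Ex\,\|\Pi_j\Phi_{\sqrt S}\|_n^2$, with an integrand in $[0,1]$. Lemma~\ref{lem:onehot} and dominated convergence give
$$\|\Pi_0\Phi^f\|_n^2\to f(r),\qquad\|\Pi_1\Phi^f\|_n^2\to r\gamma_r^2 .$$
For a similarity of ratio $\gamma$, Eq.~\ref{eq:lower} holds with $\Phi^f$ for $\Phi$ and $\gamma\sqrt{r_n}$ for $\sqrt{r_n}$. For an affine map it holds without the last term. Let $n\to\infty$.
\boxenddemo

\subsubsection*{The rate for a fixed data set}

The first-order Gaussian residual is not confined to extremal data.

\begin{theorem}
Fix $X$ and let $\sigma\to\infty$. If the distinct examples are affinely independent, the residual of $\Psi$ with respect to rigid motions is $\Theta(\sigma^{-2})$. Otherwise it is $\Theta(\sigma^{-1})$, and so is the residual with respect to all affine maps.
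\label{thm:fixed}
\end{theorem}

\demo{Proof:}
Put $\epsilon=1/\sigma_X$, and let $x_1,\dots,x_p$ be the distinct examples. Suppose first that they are affinely independent. Define a linear map $A$ on the span of the $x_i-x_1$ by $A(x_i-x_1)=\Psi(x_i)-\Psi(x_1)$. Eq.~\ref{eq:pairwise} and polarization give $A^*A=I+O(\epsilon^2)$. The isometry $U=A(A^*A)^{-1/2}$ is then within $O(\epsilon^2)$ of $A$. Extend it isometrically to $\R^d$. The rigid motion $\Psi(x_1)+U(x-x_1)$ has error $O(\epsilon^2)$ on $X$. Conversely, the residual is at least half of the dissonance in Eq.~\ref{eq:dissonance}, by the triangle inequality.

Now suppose that the space
$$\textstyle\mathcal D=\{c\in\R^p:\ \sum_ic_i=0,\ \sum_ic_ix_i=0\}$$
is nonzero. We claim that $\sum_ic_ix_i^{\otimes2}\ne0$ for some $c\in\mathcal D$. If not, $\mathcal D$ is closed under $(c_i)\mapsto(c_i\varphi(x_i))$ for every affine function $\varphi$, and hence for every polynomial $\varphi$. Take $c\in\mathcal D$ with $c_j\ne0$, and a polynomial that is nonzero at $x_j$ and vanishes at the other examples. The resulting element of $\mathcal D$ has nonzero sum, a contradiction.

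For $c$ as claimed and any affine $T$, we have $\sum_ic_iT(x_i)=0$. Keeping only the summand of degree two in Eq.~\ref{eq:feature}, we find
\begin{multline*}
\Big(\sum_i|c_i|\Big)\max_i\|\Psi(x_i)-T(x_i)\|\ge\Big\|\sum_ic_i\Psi(x_i)\Big\|\\
\ge\frac{\epsilon}{\sqrt2}\Big\|\sum_ic_ie^{-\epsilon^2|x_i|^2/2}x_i^{\otimes2}\Big\|.
\end{multline*}
The last norm has a positive limit as $\epsilon\to0$. The matching upper bound is Eq.~\ref{eq:position}.
\boxenddemo

\paragraph*{Note} The abstract of~\cite{Alvarez2026} describes the two feature embeddings as similar up to an $O(\rho/\sigma)^2$ residual. This is correct for distances, which are what that paper estimates. For positions, it fails whenever there are at least $d+2$ distinct examples.

\subsection{Gaussian kernel PCA at finite bandwidth}
\label{sec:pca}

In this section the data have mean zero, so $L=XX^T$. Let $q_i=|x_i|^2$, with mean $\bar q$. Besides $\rho$, we need one statistic of fourth moments, which does not depend on $\sigma$:
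\begin{equation}
\kappa=\frac{1}{d_X^2}\Big(\frac14\sum_i(q_i-\bar q)^2+\frac12\|L\circ L\|\Big).
\label{eq:kappa}
\end{equation}
For an eigenvalue $\lambda$ of $L$, let $g$ be its distance to the nearest different eigenvalue. Define its {\em spectral eccentricity} $\rho_\lambda$ by
\begin{equation}
\rho_\lambda^2=\frac{\rho^2\max(\lambda,g)+\kappa}{g}.
\end{equation}

\begin{theorem}
The following hold for every data set and every $\sigma>0$.

\noindent a) For all $k$,
\begin{equation}
e^{-\frac34(\rho/\sigma)^2}\lambda_k\ \le\ \mu_k\ \le\ \lambda_k+\kappa/\sigma^2 .
\label{eq:eigs}
\end{equation}
b) Let $\lambda$ be an eigenvalue of $L$, of any multiplicity, with eigenprojection $P$. Put $P_\sigma=\sum_{k:\lambda_k=\lambda}v_kv_k^T$. Then
\begin{equation}
\|P_\sigma-P\|\le3\,(\rho_\lambda/\sigma)^2 .
\label{eq:proj}
\end{equation}
c) If $\lambda=\lambda_k$ is positive and simple, then for a suitable sign of $v_k$,
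$$\big|\sqrt{\mu_k}\,v_k-\sqrt{\lambda}\,u_k\big|\le6\,(\rho_\lambda/\sigma)^2\sqrt{\lambda}.$$
\label{thm:pca}
\end{theorem}

\paragraph*{Notes}
\begin{enumerate}
\item For $N=2$, the lower bound in Eq.~\ref{eq:eigs} concerns a single distance. In general, it says that no principal standard deviation shrinks below $e^{-3t^2/8}$ times its linear value, however small that value is.
\item Zero is a repeated eigenvalue of $L$ whenever $N\ge d+2$. The simple-spectrum hypothesis of~\cite[Theorem 3]{Alvarez2026}, as stated, excludes such data. Theorem~\ref{thm:pca} covers them.
\end{enumerate}

\demo{Proof of Theorem~\ref{thm:pca}:}
Take $\sigma_X=1$, and put $\nu=\kappa/\sigma^2$. Then $\nu$ is the expression in parentheses in Eq.~\ref{eq:kappa}. The mean lies in the convex hull of $X$, so $|x_i|\le t$.

{\em Lower bound in a).} We expand the kernel about the point $c$ halfway between the mean and the center of a ball of radius $t/\sqrt2$ containing $X$. Thus $|x_i-2c|^2\le t^2/2$, and
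\begin{equation}
|x_i-c|^2+|c|^2=\frac{|x_i|^2+|x_i-2c|^2}{2}\le\frac34t^2 .
\label{eq:midpoint}
\end{equation}
Let $R=\max_i|x_i-c|$ and $\omega_i=e^{|x_i-c|^2/2}\le e^{R^2/2}$.

We may assume $\lambda_k>0$. Then every $u$ in the span of $u_1,\dots,u_k$ is orthogonal to $\one$. For such $u$, define
$$s=\frac{\sum_i\omega_iu^{(i)}}{\sum_i\omega_i},\qquad y_i=\omega_i(u^{(i)}-s),$$
where $u^{(i)}$ is the $i$-th entry of $u$. The map $u\mapsto y$ is linear, and $y\perp\one$. It is injective, because $y=0$ forces $u$ to be constant. Since the weighted mean $s$ minimizes $\sum_i\omega_i(u^{(i)}-s)^2$,
\begin{equation}
|y|^2\le e^{R^2/2}\sum_i\omega_i(u^{(i)}-s)^2\le e^{R^2}|u|^2 .
\label{eq:ynorm}
\end{equation}
Next, $y^TGy=y^TKy=\|\sum_iy_i\Phi(x_i-c)\|^2$. The components of degree zero and one of this sum are
$$\xi_0=\sum_i(u^{(i)}-s),\qquad\xi_1=X^Tu-\xi_0c,$$
where we used $\sum_ix_i=0$. By the Cauchy--Schwarz inequality,
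\begin{align*}
\lambda_k|u|^2\le|X^Tu|^2&=|\xi_1+\xi_0c|^2\\
&\le(1+|c|^2)(\xi_0^2+|\xi_1|^2)\le e^{|c|^2}y^TGy .
\end{align*}
With Eqs.~\ref{eq:midpoint} and~\ref{eq:ynorm}, this gives $y^TGy\ge e^{-3t^2/4}\lambda_k|y|^2$ on a space of dimension $k$. The Courant--Fischer principle yields the lower bound.

{\em Upper bound in a).} We now expand about the mean. Let $w_i=e^{-q_i/2}$ and $W=\operatorname{diag}(w)$. Then
$$K=ww^T+WLW+(L\circ L)\circ C,$$
where $C_{i,j}=w_iw_j\sum_{p\ge0}(x_i\cdot x_j)^p/(p+2)!$. By the Schur product theorem, $C$ and $L\circ L$ are positive semi-definite. The diagonal entries of $C$ are at most $1/2$, since $(p+2)!\ge2\,p!$. The same theorem then gives
$$0\preceq(L\circ L)\circ C\preceq\|L\circ L\|\,(I\circ C)\preceq\tfrac12\|L\circ L\|\,I .$$
Also $|Hw|^2\le\frac14\sum_i(q_i-\bar q)^2$, because $e^{-q/2}$ has Lipschitz constant $1/2$ on $q\ge0$. Put $M=HWH+I-H$. Since $L=HLH$, we conclude that
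\begin{equation}
G=MLM+Z,\qquad0\preceq Z\preceq\nu I,
\label{eq:decomp}
\end{equation}
where $Z=(Hw)(Hw)^T+H((L\circ L)\circ C)H$. Moreover $e^{-t^2/2}I\preceq M\preceq I$. The matrix $MLM$ has the same eigenvalues as $L^{1/2}M^2L^{1/2}\preceq L$. Hence $\mu_k\le\lambda_k+\nu$.

b) Put $\delta=(\rho_\lambda/\sigma)^2$, so that $\delta g=t^2\max(\lambda,g)+\nu$ and $t^2\le\delta$. We may assume $\delta<1/3$, since $\|P_\sigma-P\|\le1$. If $\lambda_k\le\lambda-g$, part a) gives $\mu_k\le\lambda-g+\delta g$. If $\lambda_k\ge\lambda+g$, it gives
$$\mu_k\ge(1-\tfrac34t^2)(\lambda+g)\ge\lambda+g-\tfrac32\delta g .$$
Thus $|\mu_k-\lambda|\ge g/2$ whenever $\lambda_k\ne\lambda$.

Let $P'$ be the orthogonal projection onto the image of the range of $P$ under $M^{-1}$. For $z$ in that image, $LMz=\lambda Mz$. By Eq.~\ref{eq:decomp},
$$|(G-\lambda I)z|=|\lambda(M^2-I)z+Zz|\le(t^2\lambda+\nu)|z|\le\delta g|z| .$$
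Expanding $z$ in the basis $(v_k)$ gives $|(I-P_\sigma)z|\le2\delta|z|$. Since $Mz$ lies in the range of $P$, also $|(I-P)z|\le|z-Mz|\le\frac12\delta|z|$. Orthogonal projections $Q,Q'$ of equal rank satisfy $\|Q-Q'\|=\|(I-Q)Q'\|$. Therefore
$$\|P_\sigma-P\|\le\|P_\sigma-P'\|+\|P'-P\|\le\tfrac52\delta .$$

c) Zero is an eigenvalue of $L$, so $g\le\lambda$. Part a) gives $|\mu_k-\lambda|\le\delta g\le\delta\lambda$, and hence $|\sqrt{\mu_k}-\sqrt\lambda|\le\delta\sqrt\lambda$. If $v_k\cdot u_k\ge0$, then $|v_k-u_k|\le\sqrt2\,\|P_\sigma-P\|\le3\sqrt2\,\delta$. The claim follows because $1+3\sqrt2<6$.
\boxenddemo

\section{Evaluation on Explicit Data Sets}
\label{sec:examples}

We test the sharpness of Theorem~\ref{thm:pca} on three families of data sets. All of the calculations are analytic.

\subsection{Eigenvalue contraction}

The constant $3/4$ in Eq.~\ref{eq:eigs} cannot be lowered. Fix $n\ge2$, and let $X\subset\R\times\R^n\times\R^n$ consist of
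\begin{itemize}
\item the $n$ points $(1,0,\bar e_i)$;
\item $\ell$ copies of each of the $2n$ points $(-n/\ell,\pm e_i/\sqrt n,0)$;
\item $\ell$ copies of $((2n^2-n)/\ell,0,0)$.
\end{itemize}
The mean is zero, and $\diam(X)^2\to2$ as $\ell\to\infty$. Let $y$ be the first column of $X$. The matrix $X^TX$ is block diagonal, with eigenvalues $\lambda=|y|^2=n+O(1/\ell)$, $2\ell/n$, $1$ and $0$. For large $\ell$, then, $\lambda=\lambda_{n+1}$ is a simple eigenvalue of $L$, with eigenvector $y$.

For fixed $X$ we have $G=L+\sigma_X^{-2}HBH+O(\sigma_X^{-4})$, where $B_{i,j}=|x_i-x_j|^4/8$. First-order perturbation of a simple eigenvalue~\cite{Kato} gives
\begin{equation}
\frac{\mu_{n+1}}{\lambda}=1+\frac{y^TBy}{\lambda^2\diam(X)^2}\,t^2+O(t^4).
\label{eq:firstorder}
\end{equation}
Expanding $(q_i+q_j-2x_i\cdot x_j)^2$ and using $\sum_iy_i=0$, we get
\begin{multline*}
y^TBy=\frac14\Big(\sum_iy_iq_i\Big)^2+\frac12\Big\|\sum_iy_ix_i^{\otimes2}\Big\|^2\\
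-\Big(\sum_iy_ix_i\Big)\cdot\Big(\sum_iy_iq_ix_i\Big).
\end{multline*}
Let $\ell\to\infty$. The first sum tends to $(2n-1)-2n=-1$. The second tends to the block diagonal tensor with blocks $n$, $-2I$ and $I-\frac1n\one\one^T$, whose squared norm is $n^2+5n-1$. The last product tends to $n(2n-1)$. The coefficient of $t^2$ in Eq.~\ref{eq:firstorder} therefore tends to
$$-\frac34+\frac{7}{4n}-\frac{1}{8n^2},$$
which approaches $-3/4$ as $n\to\infty$.

\subsection{The top principal component}
\label{sec:shells}

It is known that a Gaussian kernel principal component can record distance from the center of the data~\cite{Zhu}. We show that this can persist for arbitrarily small $\rho/\sigma$.

Let $X=\{\pm e_i,\pm2e_i:1\le i\le d\}$, with $d\ge2$. There are $4d^2-4d$ pairs at distance $\sqrt5$, and $2d^2+d$ pairs on each side of that value. Thus $d_X=\sqrt5$ and $\rho=4/\sqrt5$. Also $\lambda_1=10$, $\|L\circ L\|=34$ and $\kappa=(9d+68)/20$.

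Suppose $\sigma\ge\rho$, so that $\sigma_X\ge4$. Keeping only the term $(Hw)(Hw)^T$ in Eq.~\ref{eq:decomp}, and restoring units, we have
\begin{equation}
\mu_1\ge d\sigma_X^2\big(e^{-1/2\sigma_X^2}-e^{-2/\sigma_X^2}\big)^2\ge\frac{9d}{20\sigma^2}\,e^{-4/\sigma_X^2}.
\label{eq:shells}
\end{equation}
Letting $d\to\infty$ and then $\sigma\to\infty$ shows that $\kappa/\sigma^2$ in Eq.~\ref{eq:eigs} cannot be multiplied by any constant less than $1$.

The matrix $G$ commutes with the symmetry $x\mapsto-x$. The vector $Hw$ is even, so Eq.~\ref{eq:decomp} bounds the eigenvalues of $G$ on odd vectors by $10+17/\sigma_X^2<12$. If $d\ge36\sigma^2$, Eq.~\ref{eq:shells} gives $\mu_1>12$, and so $v_1$ is even. Every vector in the range of $L$ is odd. The top Gaussian component is then orthogonal to all linear components. Hence no function of $\rho/\sigma$ that tends to zero with it can bound the top eigenprojection error, or the relative error in $\mu_1$, uniformly over data sets.

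\subsection{Lower principal components}

For later components, a similar failure occurs already in the plane. It is a simple form of the horseshoe effect~\cite{DGH}. Let $X=\{-1,0,1\}\times\{-b,b\}$ and $\sigma_X=1/(3b)$, with $b\to0$. Then $\lambda_1=4$, $\lambda_2=6b^2$, $d_X\to1$, $\kappa\to7/3$ and $t\sim6b$.

The matrix $K$ is a tensor product over the two coordinates. On vectors that are odd in the second coordinate, the eigenvalues of $G$ are at most $3\sigma_X^2(1-e^{-2b^2/\sigma_X^2})\le6b^2$. By symmetry, the remaining eigenvectors are $\one$, $(1,0,-1)\otimes(1,1)$ and $(1,-2,1)\otimes(1,1)$. The first has eigenvalue $0$, and the eigenvalue of the second tends to $4$. With $\theta=e^{-1/2\sigma_X^2}$, that of the third is
$$\tfrac13\sigma_X^2(1+e^{-2b^2/\sigma_X^2})(3-4\theta+\theta^4)\sim\sigma_X^{-2}=9b^2 .$$
For small $b$, then, $v_2$ is proportional to this third vector, which is orthogonal to the range of $L$. For $\lambda=\lambda_2$ we have $\|P_\sigma-P\|=1$, while $\rho/\sigma\to0$ and $(\rho_\lambda/\sigma)^2\to7/2$. Convergence has thus not begun at a bandwidth comparable to $\rho_\lambda$, and the constant $3$ in Eq.~\ref{eq:proj} cannot be lowered below $2/7$.

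\section{Conclusions}

We found the exact worst-case distance between the scaled Gaussian feature map and a rigid motion, as a function of $\rho/\sigma$. The optimal motion also matches difference vectors optimally when $\sigma\ge\rho/\sqrt2$. Its error is of first order perpendicular to the rigid copy of the data, and of second order along it. The second-order agreement of distances found in earlier work follows from this splitting.

For kernel PCA, eccentricity alone limits how much any eigenvalue can shrink. It does not limit how much an eigenvalue can grow, or how far an eigenprojection can turn. The statistics $\kappa$ and $\rho_\lambda$ supply those bounds. Since $\rho_\lambda$ is large when the spectral gap is small, they are consistent with the delayed convergence of later eigenprojections observed in~\cite{Alvarez2026}.

\section{Future Work}

Our extremal data sets have unbounded dimension, and the exact constants for a prescribed $d$ remain to be found. So do the exact bounds on differences for $t>\sqrt2$, and the best constant in Eq.~\ref{eq:proj}. We have not run numerical experiments. It would be useful to learn how closely $\rho_\lambda$ predicts convergence onset on real data.

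\end{document}
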